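\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,top=2.5cm,bottom=2.5cm,left=2.8cm,right=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title{A short proof of the null limit of the deep learning based doubly robust test for Granger causality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Granger causality test built on neural networks needs a limit theory in which the networks may be trained and evaluated on the same dependent sample. Hui, Liu and Song (2025) proposed such a test, and their main theorem states that its empirical process has a Gaussian limit under the null. We give a short proof. First, one elementary martingale inequality and a union bound control every term caused by reusing the sample, with no localization or entropy integral. Second, the same inequality handles the simulation error and gives tightness. Third, we identify what the theorem requires of the networks. Its original statement lists only convergence rates, and we show that it is false if the networks are otherwise arbitrary. We prove it under an explicit size condition whose exponents cannot be raised. The architectures of the original paper meet this condition whenever their error bounds deliver the assumed rates.
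\end{abstract}

\section{Introduction}

Neural networks are now common first-stage estimators in econometrics. They converge more slowly than the parametric rate, so they are usually combined with a doubly robust moment, whose bias is a product of two estimation errors (\citealp{robins1994}; \citealp{chernozhukov2018}). Two further error terms, each linear in one estimation error, remain. These are easy to bound when the networks are trained on an independent sample, and they are the main difficulty when they are not.

In this paper we study that difficulty for the test of \citet{granger1969} noncausality in mean due to \citet{hui2025}, hereafter HLS. The test estimates a conditional mean by a multilayer perceptron (MLP) and a conditional density by a mixture density network (MDN; \citealp{bishop1994}), both on the whole series. Theorem 1 of HLS states that the resulting empirical process converges weakly to a Gaussian process under the null. The limit of their statistic and their bootstrap rest on this theorem.

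Earlier work treats the linear terms in three ways. \citet{zhou2023} and \citet{xie2027} split the series. \citet{chen2022}, for independent data, and \citet{shi2026}, for Granger causality, assume that the training algorithm is stable. \citet{farrell2021} use localized empirical process bounds for the network class; related results for dependent data are in \citet{brown2024a,brown2024b} and \citet{chenchiang2026}. The closest work is the revised version of HLS \citep{hui2027}, which reports obtaining the theorem by the localization method under a revised list of assumptions. That version omits its proofs, and the text of the first version available to us contains only the statements. Our comparison is therefore with the method as its authors describe it. All references to numbered statements of HLS are to the first version.

Our proof rests on one observation. Both linear terms are sums of a residual times a function of the lagged responses, and in both the residual has mean zero \emph{given the lagged responses}. Along a sparse progression of dates the observations are nearly independent, so we may condition on all the lagged responses at once. A network class then becomes, after rounding, a finite list of fixed vectors. A union bound over the list gives an inequality whose right side contains the empirical norm of the fitted function itself, and nothing is left to localize. The same inequality, applied to random signs, converts the population rate of the MDN into an empirical rate. We use no lemma of HLS and no empirical process theorem for mixing sequences. The three results that we quote are Warren's count of sign patterns, Kolmogorov's tightness criterion and the martingale central limit theorem.

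The ingredients are known, and our contribution is their arrangement. The martingale inequality is from \citet{bercu2008}. Normalizing by the empirical norm before a union bound is familiar from least squares regression, as in \citet{schmidthieber2020}. The comparison with independent variables is a simple case of the blocking method of \citet{yu1994}, and the use of a second sample goes back to \citet{vapnik1971}. Counting sign patterns layer by layer follows \citet{bartlett2019}. Deriving tightness from a square integrable H\"older constant is the idea of \citet{jain1975}.

One point about the scope should be made at the outset. Theorem 1 of HLS lists rate conditions on the estimators, while the networks are described elsewhere in that paper. If the theorem is read as applying to arbitrary networks, it is false, even when the MLP is an exact least squares fit (Proposition \ref{counter}). We therefore state the description of the networks as a hypothesis, Assumption \ref{networks}. Our other hypotheses are those of HLS. In particular, the data may be unbounded, and we need no smoothness, no bound on the network weights and no property of the training algorithm.

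Section \ref{setup} recalls the test, Section \ref{theory} states the results, and Section \ref{conclusion} concludes. The assumptions are listed in Appendix \ref{assumptions}, and Appendices \ref{lemmaproofs} and \ref{mainproofs} contain the proofs.

\section{Hypotheses and test statistic}
\label{setup}

Let $\{(X_t,Y_t)\}$ be a strictly stationary bivariate series with natural filtration $\{\mathcal F_t\}$. Fix lag orders $p\le q$, and put
$$
\bX_{t-1}=(X_{t-1},\dots,X_{t-p})^\top,\qquad \bY_{t-1}=(Y_{t-1},\dots,Y_{t-q})^\top,\qquad \bW_{t-1}=(\bX_{t-1}^\top,\bY_{t-1}^\top)^\top.
$$
We take $Y_t$ to be integrable, so that $m(\bY_{t-1})=\E(Y_t|\bY_{t-1})$ is defined. With $\varepsilon_t=Y_t-m(\bY_{t-1})$, noncausality in mean is the hypothesis
$$
\mathrm H_0:\ \E(\varepsilon_t|\bW_{t-1})=0\quad\text{a.s.}
$$
Let $\mathbb F$ be the law of $\bY_{t-1}$. Write $f(x|y)$ and $\phi(\nu|y)$ for the density and the characteristic function of $\bX_{t-1}$ given $\bY_{t-1}=y$. Throughout, $N=n-q$, $\ell=\log n$, sums over $t$ run from $q+1$ to $n$, and $\|g\|_n^2=N^{-1}\sum_t|g(\bY_{t-1})|^2$. For $w=(\mu,\nu)$ in a compact set $\cW=\cW_1\times\cW_2\subset\mathbb R^q\times\mathbb R^p$, the infeasible process is
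$$
S_n(w)=\frac1{\sqrt N}\sum_t Z_t(w),\qquad Z_t(w)=\varepsilon_te^{i\mu^\top\bY_{t-1}}U_t(\nu),\qquad U_t(\nu)=e^{i\nu^\top\bX_{t-1}}-\phi(\nu|\bY_{t-1}).
$$

Both estimators are computed from feedforward ReLU networks with an affine output layer. The architectures are nonrandom and may depend on $n$. If a network has $D$ layers and $P$ parameters, we call $PD$ its \emph{size}. Its parameter $\theta$ ranges over any nonrandom subset of $\mathbb R^P$. The MLP $m_\theta(y)$ has one output and size $s_1$. The MDN has size $s_2$, and $f_\theta(\cdot|y)$ is the density of
$$
\sum_{g=1}^G\alpha_g(y)\,\mathcal N\big(b_g(y),\sigma_g(y)\sigma_g(y)^\top\big),\qquad \alpha_g=\frac{e^{u_g}}{e^{u_1}+\dots+e^{u_G}}.
$$
Here $u_1,\dots,u_G$ are outputs of the network. Each entry of $b_g\in\mathbb R^p$ and $\sigma_g\in\mathbb R^{p\times p}$ is a fixed continuous nondecreasing function of one output, such as the identity, the softplus or a truncation. HLS display this mixture in scalar notation, and we use its vector form. Let $\phi_\theta(\cdot|y)$ be its characteristic function.

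Denote by $\widehat m$ and $\widehat f$ the members of the two classes fitted on the full sample, and by $\widetilde\phi$ the characteristic function of $\widehat f$. Given the data and the fits, draw $\bX^*_{tj}$ from $\widehat f(\cdot|\bY_{t-1})$, independently over $t$ and $j=1,\dots,M$, and set $\widehat\phi_t(\nu)=M^{-1}\sum_je^{i\nu^\top\bX^*_{tj}}$. The feasible process is
$$
\widehat S_n(w)=\frac1{\sqrt N}\sum_t\big(Y_t-\widehat m(\bY_{t-1})\big)e^{i\mu^\top\bY_{t-1}}\big(e^{i\nu^\top\bX_{t-1}}-\widehat\phi_t(\nu)\big).
$$
Finally, let $w_1,\dots,w_L$ be independent draws from a fixed law with support $\cW$. The test statistic is
$$
\mathrm{KS}_n=\max_{l\le L}\ \max\big\{|\operatorname{Re}\widehat S_n(w_l)|,\,|\operatorname{Im}\widehat S_n(w_l)|\big\}.
$$

\section{Theory}
\label{theory}

We state three lemmas in Section \ref{lemmas} and the limit theorem in Section \ref{null}. Section \ref{size} discusses the condition on the networks.

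\subsection{In-sample bounds for deep neural networks}
\label{lemmas}

The first lemma is the inequality of \citet{bercu2008}, written for complex variables. It is the only concentration inequality that we use, and we include its short proof.

\begin{lemma}
\label{expo}
Let $d_1,\dots,d_r$ be square integrable complex martingale differences for a filtration $\{\mathcal G_t\}$, and let $Q=\sum_{t\le r}\{|d_t|^2+\E(|d_t|^2|\mathcal G_{t-1})\}$. Then, for $x,v>0$,
$$
\PP\big(|d_1+\dots+d_r|>x,\ Q\le v\big)\le4e^{-x^2/(4v)}.
$$
\end{lemma}

For a given $n$, say that a class $\mathcal H$ of complex functions has \emph{complexity} $s\ge1$ if the following holds. For any $r\le n$ points $v_1,\dots,v_r$, there is a list of at most $\exp(s\ell^2)$ vectors in $\mathbb C^r$ such that every $(h(v_1),\dots,h(v_r))$, $h\in\mathcal H$, is within $1/n$ of some listed vector in each coordinate. All our classes depend continuously on $\theta$ at each point. They may thus be replaced by countable subclasses, and no question of measurability arises.

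\begin{lemma}
\label{insample}
Let $\{(\xi_t,V_t)\}$ be strictly stationary, with $\beta$-mixing coefficients at most $Ce^{-k/C}$ at lag $k$. Suppose that $\E(\xi_t|V_t)=0$ and $\E\exp(|\xi_t|^2/C)\le2$, and that $\mathcal H$ has complexity $s$. There are $c,n_0>0$, depending only on $C$, such that for $n\ge n_0$, with probability at least $1-e^{-c\ell^2}$,
$$
\Big|\sum_t\xi_th(V_t)\Big|\le\ell^5\sqrt s\,\Big\{1+\Big(\sum_t|h(V_t)|^2\Big)^{1/2}\Big\}\qquad\text{for all }h\in\mathcal H.
$$
\end{lemma}

Since the bound holds for all $h$ at once, it holds for an $h$ chosen from the data. Since $e^{-c\ell^2}$ decays faster than any power of $n$, the lemma may be applied simultaneously at polynomially many frequencies $w$.

The third lemma shows that the complexity of a network class is at most its size. Let $\overline m_\theta$ be $m_\theta$ truncated to $[-n^2,n^2]$.

\begin{lemma}
\label{count}
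Suppose Assumption \ref{networks} holds and $n$ is large. Given any $y_1,\dots,y_{2n}\in\mathbb R^q$, the parameter sets of the MLP and the MDN can be split into at most $\exp(s_1\ell^2)$ and $\exp(s_2\ell^2)$ cells, respectively, such that for $\theta,\theta'$ in the same cell and all $j$,
$$
|\overline m_\theta(y_j)-\overline m_{\theta'}(y_j)|\le n^{-2},\qquad\text{respectively}\qquad \sup_{\nu\in\cW_2}|\phi_\theta(\nu|y_j)-\phi_{\theta'}(\nu|y_j)|\le n^{-2}.
$$
\end{lemma}

\subsection{Asymptotic null distributions}
\label{null}

The lemmas imply that estimation has no first-order effect on the process.

\begin{proposition}
\label{oracle}
Under $\mathrm H_0$ and Assumptions \ref{mixing}--\ref{networks}, there is $c>0$ such that
$$
\sup_{w\in\cW}|\widehat S_n(w)-S_n(w)|=O_p(n^{-c}).
$$
\end{proposition}

The main theorem of HLS and its corollary then reduce to statements about the martingale $S_n$.

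\begin{theorem}
\label{main}
Under $\mathrm H_0$ and Assumptions \ref{mixing}--\ref{networks},
$$
\widehat S_n\rightsquigarrow S_\infty
$$
in the space of continuous complex functions on $\cW$ with the supremum norm. The limit is the centered Gaussian process with
$$
\E[S_\infty(w)S_\infty(w')]=\E[Z_t(w)Z_t(w')],\qquad \E[S_\infty(w)\overline{S_\infty(w')}]=\E[Z_t(w)\overline{Z_t(w')}].
$$
\end{theorem}

\begin{corollary}
\label{ks}
If in addition $L\to\infty$, then $\mathrm{KS}_n\rightsquigarrow\sup_{w\in\cW}\max\{|\operatorname{Re}S_\infty(w)|,|\operatorname{Im}S_\infty(w)|\}$.
\end{corollary}

\subsection{Size of the networks}
\label{size}

Let $n^{-\kappa_0}$, with $\kappa_0>1/4$, be the assumed rate of the estimators. Assumption \ref{networks}(i) asks that $s_1=O(n^{a_1})$ and $s_2=O(n^{a_2})$ with $a_1<2\kappa_0$ and $a_2<1/2$. We check this for the networks of HLS, in their notation.

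The MLP in their Lemma 1 has $s_1\asymp n^{q/(\beta_0+q)}\ell^6$, and its squared error bound has order $n^{-\beta_0/(\beta_0+q)}\ell^9$. In their Lemma 2 these quantities are $n^{(1-2\kappa_B)q/(\beta_0+q)}\ell^6$ and $n^{-(1-2\kappa_B)\beta_0/(\beta_0+q)}\ell^{12}$, with $\kappa_B\ge0$. In both cases the squared error bound is at least of order $s_1/n$. The MDN in their Assumption 6 has $P\asymp G^{(q+\gamma_0)/\gamma_0}n^{q/(2\gamma_0+q)}\log(Gn)$ parameters, and the bound in their Lemma 3 contains the term
$$
G^{\frac{\gamma_0+q}{2\gamma_0}+4\omega_2}n^{-\frac{\gamma_0}{2\gamma_0+q}}\log^3(nG),
$$
which is at least of order $\sqrt{P/n}$. Hence, whenever these bounds deliver the rate $n^{-\kappa_0}$, both $s_1$ and $P$ are $O(n^{1-2\kappa_0})$. As $1-2\kappa_0<1/2<2\kappa_0$, the size condition follows for any MDN depth of order $n^{o(1)}$. HLS leave that depth open in their theory and use depth one in their simulations.

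The next proposition shows that the size condition cannot be dropped, and that neither exponent can be raised.

\begin{proposition}
\label{counter}
Let $p=q=1$, $(0,1)\in\cW$ and $\kappa_0\in(1/4,1/2)$. In each of the following cases there are a Markov series and estimators that satisfy $\mathrm H_0$ and Assumptions \ref{mixing}--\ref{tails} and \ref{networks}(ii), but for which $|\widehat S_n(0,1)|\to\infty$ in probability:
\begin{enumerate}
\item[(a)] $s_1=O(n^a)$ and $s_2=O(1)$, for any given $a\in(2\kappa_0,1]$;
\item[(b)] $s_1=O(1)$ and $s_2=O(n^a)$, for any given $a\in(1/2,1]$.
\end{enumerate}
In case (a) with $a=1$, $\widehat m$ is an exact least squares estimator over a uniformly bounded class of networks that contains $m$.
\end{proposition}

\section{Conclusion}
\label{conclusion}

The null limit of the doubly robust Granger causality test follows from one exponential inequality, once we condition on the lagged responses along sparse progressions of dates. The argument uses the networks only through their rates, the tails of the fitted mixtures and the count in Lemma \ref{count}. Rates alone do not justify reusing the sample, and the critical sizes are $n^{2\kappa_0}$ for the MLP and $n^{1/2}$ for the MDN. We have not examined sizes exactly at these exponents, nor the power and bootstrap results of HLS.

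\appendix
\numberwithin{equation}{section}

\section*{Appendix}

We write $A_n\lesssim r_n$ if $A_n=O_p(n^\eta r_n)$ for every $\eta>0$. This notation absorbs powers of $\ell$.

\section{Assumptions}
\label{assumptions}

\begin{assumption}
\label{mixing}
The series $\{(X_t,Y_t)\}$ is strictly stationary and $\beta$-mixing, with $\beta(k)\le C_1e^{-C_2k}$ for some $C_1,C_2>0$. The variables $Y_t-\E(Y_t|\bW_{t-1})$ are martingale differences for $\{\mathcal F_t\}$.
\end{assumption}

\begin{assumption}
\label{rates}
For some $\kappa_0\in(1/4,1/2)$ and $\kappa_1>0$:\\
(i) $\|\widehat m-m\|_n=O_p(n^{-\kappa_0})$;\\
(ii) $\iint|\widehat f(x|y)-f(x|y)|^2\,dx\,dy=O_p(n^{-2\kappa_0})$, where the integral is over the set on which the density of $\bW_{t-1}$ is positive;\\
(iii) $M\ge\kappa_1n^{1/2}$.
\end{assumption}

\begin{assumption}
\label{tails}
(i) The density of $\bY_{t-1}$ is bounded.\\
(ii) The variable $Y_t-\E(Y_t|\bW_{t-1})$ is sub-Gaussian.
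\end{assumption}

\begin{assumption}
\label{networks}
The estimators belong to the network classes of Section \ref{setup}, and:\\
(i) $s_1=O(n^{a_1})$ and $s_2=O(n^{a_2})$ for some $a_1<2\kappa_0$ and $a_2<1/2$;\\
(ii) the entries of $b_g(y)$ and $\sigma_g(y)$ are bounded by a constant, uniformly in $n,\theta,g,y$. Alternatively, they are bounded by $n^{c_0}$ for some $c_0>0$, and $X_t$ has moments of all orders.
\end{assumption}

Assumptions \ref{mixing}--\ref{tails} are the parts that we need of Assumptions 1, 7 and 8 of HLS. Taking $\kappa_0<1/2$ loses nothing in Assumption \ref{rates}, since a faster rate implies a slower one. We read their bounded density condition as applying to the lag vector. It serves only to pass from $dy$ to $\mathbb F(dy)$ in Assumption \ref{rates}(ii), as their Lemma 4 also requires. Assumption \ref{networks}(i) is discussed in Section \ref{size}, and the first form of Assumption \ref{networks}(ii) is part of the definition of the MDN class in their Assumption 6.

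That first form implies the second. Indeed, Assumption \ref{rates}(ii) yields nonrandom $\theta_n$ with $f_{\theta_n}\to f$ in $L^2$ on the set named there, and so almost everywhere on it along a subsequence. By Fatou's lemma,
$$
\E|\bX_{t-1}|^k\le\sup_{n,y}\int|x|^kf_{\theta_n}(x|y)\,dx<\infty\qquad\text{for every }k.
$$
The proofs use only the second form.

\section{Proofs of lemmas}
\label{lemmaproofs}

\subsection{Lemma \ref{expo}}

For real $z$ we have $e^{z-z^2/2}\le1+z+z^2/2$. To see this, note that $\log(1+z+z^2/2)-z+z^2/2$ vanishes at zero and has derivative $z(2+z+z^2)/(2+2z+z^2)$, which has the sign of $z$. For real $d_t$ and $\lambda$, it follows that
$$
\E\big(e^{\lambda d_t-\lambda^2d_t^2/2}\,\big|\,\mathcal G_{t-1}\big)\le1+\tfrac12\lambda^2\E(d_t^2|\mathcal G_{t-1})\le\exp\big\{\tfrac12\lambda^2\E(d_t^2|\mathcal G_{t-1})\big\}.
$$
Iterating gives $\E\exp(\lambda\sum d_t-\lambda^2Q/2)\le1$. Markov's inequality with $\lambda=x/v$ then gives $\PP(\sum d_t>x,\,Q\le v)\le e^{-x^2/(2v)}$. In the complex case, apply this to $\pm\operatorname{Re}d_t$ and $\pm\operatorname{Im}d_t$ with $x/\sqrt2$ in place of $x$. \qed

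\subsection{Lemma \ref{insample}}

Suppose first that we have at most $n$ \emph{independent} copies of $(\xi_t,V_t)$. Let $\mathcal E$ be the event that all $|\xi_t|^2$ and all $\E(|\xi_t|^2|V_t)$ are at most $\ell^2$. By the inequalities of Markov and Jensen, $\PP(\mathcal E^c)\le4ne^{-\ell^2/C}$.

Condition on all the $V_t$. The $\xi_t$ are then independent and centered, and the list in the definition of complexity is fixed. For a listed vector $a\neq0$, with Euclidean norm $|a|$, apply Lemma \ref{expo} to $d_t=a_t\xi_t$. On $\mathcal E$ we have $Q\le2\ell^2|a|^2$, so the event
$$
\mathcal E\cap\Big\{\Big|\sum a_t\xi_t\Big|>4\ell^2\sqrt s\,|a|\Big\}
$$
has conditional probability at most $4e^{-2s\ell^2}$. The union of these events over the list has probability at most $4e^{-\ell^2}$. Suppose that $\mathcal E$ occurs and the union does not. Given $h\in\mathcal H$, choose a listed $a$ with $|h(V_t)-a_t|\le1/n$ for all $t$. Then
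\begin{equation}
\label{indep}
\Big|\sum\xi_th(V_t)\Big|\le\ell+4\ell^2\sqrt s\,|a|\le5\ell^2\sqrt s\,\Big\{1+\Big(\sum|h(V_t)|^2\Big)^{1/2}\Big\}.
\end{equation}

For the mixing sequence, split the dates into their residue classes modulo $k=\lceil\ell^2\rceil$. Within a class, replacing the last variable by an independent copy changes the joint law by at most $Ce^{-k/C}$ in total variation, by the definition of the mixing coefficient. By induction, the joint law of the class is within $nCe^{-k/C}$ of the product law. Hence \eqref{indep} holds for every class and every $h$, except with probability
$$
k\big(4ne^{-\ell^2/C}+4e^{-\ell^2}+nCe^{-k/C}\big)\le e^{-c\ell^2}
$$
for large $n$. Add the $k$ inequalities, and note that $5k\ell^2\le\ell^5$ for large $n$. \qed

\subsection{Lemma \ref{count}}

We use the bound of \citet{warren1968}, in the form of \citet[Corollary 2.1]{goldberg1995}: $J\ge P$ real polynomials of degree at most $D$ in $P$ variables realize at most $(8eDJ/P)^P$ sign vectors in $\{-1,0,1\}^J$. In particular, any $J\ge1$ such polynomials realize at most $(8eDJ)^P$. For large $n$ we have $P,D,G\le n$.

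Fix the signs of the inputs to all units in the first $d-1$ layers, at all the points $y_j$. The inputs to layer $d$ at these points are then at most $2nP$ polynomials in $\theta$ of degree at most $d$. Applying Warren's bound layer by layer, we split the parameter set into at most $(16eDnP)^{PD}$ cells. On each cell, every output at every $y_j$ is a polynomial of degree at most $D$.

Call the following numbers \emph{features}: for the MLP, the values $\overline m_\theta(y_j)$; for the MDN, the entries of $b_g$ and $\sigma_g$ and the numbers $r_{gg'}=\min(1,e^{u_g-u_{g'}})$, at each $y_j$. There are $n^{O(1)}$ features, each bounded by $n^{O(1)}$. Each is a nondecreasing function of an output or of a difference of two outputs. Thus, on a cell, whether a feature exceeds a given multiple of $n^{-4}$ is decided by the sign of one polynomial of degree at most $D$. One more use of Warren's bound splits each cell into $n^{O(P)}$ parts, on which no feature varies by more than $n^{-4}$. The total number of parts is $n^{O(PD)}\le\exp(PD\ell^2)$ for large $n$. This proves the claim for the MLP.

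For the MDN, put $r_g=\min_{g'}r_{gg'}=\exp(u_g-\max_{g'}u_{g'})$. Then $\alpha_g=r_g/\sum_{g'}r_{g'}$, and the denominator is at least one. So on each part, $(\alpha_1,\dots,\alpha_G)$ varies by at most $2Gn^{-4}$ in the sum norm. The characteristic function of component $g$ is $\E\exp\{i\nu^\top(b_g+\sigma_g\zeta)\}$ with $\zeta$ standard normal, so it varies by $O(n^{-4})$, uniformly in $\nu\in\cW_2$. Hence $\phi_\theta(\nu|y_j)$ varies by $O(n^{-3})$. \qed

\section{Main proofs}
\label{mainproofs}

We use twice the following fact. The function $w\mapsto e^{i\mu^\top\bY_{t-1}}U_t(\nu)$ is bounded by $2$ and has Lipschitz constant at most
$$
R_t=2|\bY_{t-1}|+|\bX_{t-1}|+\E\big(|\bX_{t-1}|\,\big|\,\bY_{t-1}\big),\qquad\text{where }\E R_t<\infty.
$$
Under $\mathrm H_0$, $\varepsilon_t=Y_t-\E(Y_t|\bW_{t-1})$ is a sub-Gaussian martingale difference.

\subsection{Proof for Proposition \ref{oracle}}

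Put $e_t=e^{i\mu^\top\bY_{t-1}}$, $\delta_t=(\widehat m-m)(\bY_{t-1})$ and $\gamma_t=(\widetilde\phi-\phi)(\nu|\bY_{t-1})$. Expanding the product gives
\begin{equation}
\label{decomp}
\widehat S_n-S_n=-T_1-T_2+T_3-T_4,
\end{equation}
where
\begin{align*}
T_1&=\frac1{\sqrt N}\sum_tU_t(\nu)e_t\delta_t,&
T_2&=\frac1{\sqrt N}\sum_t\varepsilon_te_t\gamma_t,\\
T_3&=\frac1{\sqrt N}\sum_te_t\delta_t\gamma_t,&
T_4&=\frac1{\sqrt N}\sum_t(\varepsilon_t-\delta_t)e_t\big\{\widehat\phi_t(\nu)-\widetilde\phi(\nu|\bY_{t-1})\big\}.
\end{align*}

\medskip\noindent\textbf{Step 1: Reduction to a grid.}
The Lipschitz constants of $S_n$ and $\widehat S_n$ are at most
$$
\sum_t(|\varepsilon_t|+|\delta_t|)\cdot\sum_t\Big(R_t+\frac1M\sum_j|\bX^*_{tj}|\Big)=O_p(n)\,O_p(n^{1+c_0}).
$$
It therefore suffices to bound \eqref{decomp} on a nonrandom $n^{-3-c_0}$-net of $\cW$ with $n^{O(1)}$ points. All maxima over $w$ below are over this net.

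\medskip\noindent\textbf{Step 2: The empirical error of the MDN.}
Let $\rho_\theta(y)=\sup_{\nu\in\cW_2}|\phi_\theta(\nu|y)-\phi(\nu|y)|\le2$, and let $\widehat\rho$ be this function at the fitted parameter. Since $f(\cdot|y)$ and $\widehat f(\cdot|y)$ are densities, for every $r>0$,
$$
\widehat\rho(y)\le2\int(f-\widehat f)_+\,dx\le2(2r)^{p/2}\Big(\int_{f>0}|\widehat f-f|^2dx\Big)^{1/2}+2\,\PP\big(|\bX_{t-1}|>r\,\big|\,\bY_{t-1}=y\big).
$$
Take $r$ to be an arbitrarily small positive power of $n$. As $X_t$ has all moments, Assumptions \ref{rates}(ii) and \ref{tails}(i) give $\int\widehat\rho^{\,2}d\mathbb F\lesssim n^{-2\kappa_0}$.

Now draw $\bY_t'$ from $\mathbb F$ and fair signs $\xi_t$, independently of each other, of the data and of the fits. Put
$$
A=\sum_t\widehat\rho(\bY_{t-1})^2,\qquad A'=\sum_t\widehat\rho(\bY'_t)^2.
$$
By Markov's inequality given the fit, $A'\lesssim n^{1-2\kappa_0}$. Let $V_t$ be the pair $(\bY_{t-1},\bY_t')$ if $\xi_t=1$, and the reversed pair if $\xi_t=-1$. The pair is exchangeable, so $\E(\xi_t|V_t)=0$. Adjoining independent variables does not increase mixing coefficients, so those of $\{(\xi_t,V_t)\}$ are at most $\beta(k-q)$ for $k>q$. By Lemma \ref{count}, the functions $h_\theta(y,y')=\rho_\theta(y)^2-\rho_\theta(y')^2$ form a class of complexity $s_2$, and they satisfy $h_\theta(y,y')^2\le4\rho_\theta(y)^2+4\rho_\theta(y')^2$. At the fitted parameter, $\sum_t\xi_th_\theta(V_t)=A-A'$. With $\Lambda=\ell^5\sqrt{s_2}$, Lemma \ref{insample} therefore gives
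$$
A-A'\le\Lambda\big(1+2\sqrt{A+A'}\big)\le\tfrac12(A+A')+3\Lambda^2
$$
with probability tending to one. On this event $A\le3A'+6\Lambda^2$. Hence
\begin{equation}
\label{rho}
\|\widehat\rho\|_n\lesssim n^{-\tau},\qquad\tau=\min\{\kappa_0,(1-a_2)/2\}>1/4.
\end{equation}

\medskip\noindent\textbf{Step 3: The two linear terms.}
We have $\max_t|\widehat m(\bY_{t-1})|\le\sum_t|m(\bY_{t-1})|+\sum_t|\delta_t|=O_p(n)$. So, with probability tending to one, truncation at $\pm n^2$ changes no fitted value. At each point $w$ of the net, apply Lemma \ref{insample} twice with $V_t=\bY_{t-1}$:
\begin{align*}
\xi_t&=U_t(\nu),& h_\theta(y)&=e^{i\mu^\top y}\{\overline m_\theta(y)-m(y)\};\\
\xi_t&=\varepsilon_t,& h_\theta(y)&=e^{i\mu^\top y}\{\phi_\theta(\nu|y)-\phi(\nu|y)\}.
\end{align*}
In both cases $\E(\xi_t|V_t)=0$, by the definitions of $\phi$ and $m$. The constant $C$ does not depend on $w$, because $|U_t|\le2$ and the mixing coefficients are at most $\beta(k-q)$. By Lemma \ref{count}, the two classes have complexities $s_1$ and $s_2$. A union bound over the net, with Assumption \ref{rates}(i) and \eqref{rho}, gives
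$$
\max_w|T_1|\lesssim n^{a_1/2-\kappa_0},\qquad\max_w|T_2|\lesssim n^{a_2/2-\tau}.
$$

\medskip\noindent\textbf{Step 4: The product term and the simulation error.}
By the Cauchy--Schwarz inequality,
$$
\max_w|T_3|\le\sqrt N\,\|\widehat m-m\|_n\|\widehat\rho\|_n\lesssim n^{1/2-\kappa_0-\tau}.
$$
Given the data and the fits, $T_4$ is a sum over $(t,j)$ of independent centered terms, bounded by $2|\varepsilon_t-\delta_t|/(M\sqrt N)$. Apply Lemma \ref{expo} conditionally, with
$$
v=\frac8{MN}\sum_t(\varepsilon_t-\delta_t)^2=O_p(M^{-1}).
$$
At each $w$, it bounds the probability that $|T_4|>\ell\sqrt v$ by $4e^{-\ell^2/4}$. Hence $\max_w|T_4|\lesssim n^{-1/4}$.

All four exponents are negative, because $a_1<2\kappa_0$, $a_2<1/2$ and $\kappa_0,\tau>1/4$. \qed

\subsection{Proof for Theorem \ref{main}}

By Proposition \ref{oracle}, it suffices to prove that $S_n\rightsquigarrow S_\infty$.

For stationary, ergodic and square integrable real martingale differences $d_t$, the sum $N^{-1/2}\sum_td_t$ converges in law to $\mathcal N(0,\E d_t^2)$ \citep{billingsley1961}. Mixing implies ergodicity, so this applies to every finite real linear combination of the real and imaginary parts of the $Z_t(w)$. The finite-dimensional laws of $S_n$ thus converge to those of $S_\infty$.

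For tightness we use Kolmogorov's criterion \citep[Corollary 16.9]{kallenberg2002}. It states that continuous processes $B_n$ on $\mathbb R^d$ with $B_n(0)=0$ are tight for locally uniform convergence if $\sup_n\E|B_n(w)-B_n(w')|^k\le C|w-w'|^{d+\eta}$ for some $k,C,\eta>0$. We have $S_n(0)=0$ and, for all $w,w'\in\mathbb R^{p+q}$,
$$
|Z_t(w)-Z_t(w')|\le|\varepsilon_t|\min(4,R_t|w-w'|)\le\Gamma_t|w-w'|^{1/4},\qquad\Gamma_t=4|\varepsilon_t|R_t^{1/4}.
$$
Moreover $\E\Gamma_t^2\le16(\E\varepsilon_t^4\,\E R_t)^{1/2}<\infty$. Fix $v>0$, and let $\mathcal E_n$ be the event that $N^{-1}\sum_t\{\Gamma_t^2+\E(\Gamma_t^2|\mathcal F_{t-1})\}\le v$. Lemma \ref{expo} gives
$$
\PP\big(\mathbf 1_{\mathcal E_n}|S_n(w)-S_n(w')|>x|w-w'|^{1/4}\big)\le4e^{-x^2/(4v)},\qquad x>0.
$$
Hence the $k$th moment of this increment is at most $C_{k,v}|w-w'|^{k/4}$. Taking $k>4(p+q)$ shows that $\mathbf 1_{\mathcal E_n}S_n$ is tight. Since $\PP(\mathcal E_n^c)\le2\E\Gamma_t^2/v$ and $v$ is arbitrary, $S_n$ is tight. \qed

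\subsection{Proof for Corollary \ref{ks}}

As $L\to\infty$, $\sup_{w\in\cW}\min_{l\le L}|w-w_l|\to0$ in probability, because $\cW$ is compact and is the support of the $w_l$. By Theorem \ref{main}, $\widehat S_n$ is asymptotically equicontinuous in probability. Hence the maximum defining $\mathrm{KS}_n$ differs from the supremum over $\cW$ by $o_p(1)$, and the continuous mapping theorem applies. \qed

\subsection{Proof for Proposition \ref{counter}}

Let the $X_t$ be i.i.d.\ standard normal. Independently, let the $\zeta_t$ be i.i.d., uniform on $[1,2]$ with probability $2/3$ and uniform on $[-4,-2]$ with probability $1/3$. Then $\E\zeta_t=0$ and $\E\sgn\zeta_t=1/3$. Put $Y_t=\sgn(X_{t-1})\zeta_t$. The bivariate series is Markov and $1$-dependent, and it satisfies $\mathrm H_0$ and Assumptions \ref{mixing} and \ref{tails}. Here $m=0$, and $f(\cdot|y)$ is the standard normal density. Take $M=n$.

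Let $K=\lfloor N^a\rfloor$. Let $d$ be the smaller of $n^{-2}$ and half the least distance between two of $Y_1,\dots,Y_n$. Define
$$
g_n(y)=\sum_{t=2}^{K+1}\sgn(Y_t)\big(1-|y-Y_{t-1}|/d\big)_+ .
$$
This is a network with one hidden layer of $3K$ ReLU units. It is bounded by $1$ and vanishes outside a set of Lebesgue measure at most $2/n$. Also, $g_n(Y_{t-1})$ equals $\sgn(Y_t)$ for $t\le K+1$ and zero for the other dates. We use \eqref{decomp} at $w=(0,1)$. In both cases below, $S_n$ and $T_4$ have bounded second moments and $T_3=0$.

(a) Take $\widehat f=f$ and $\widehat m=\lambda_ng_n$, where $\lambda_n=N^{(1-a)/2-\kappa_0}\le1$. Then $\|\widehat m-m\|_n^2=\lambda_n^2K/N\le N^{-2\kappa_0}$ and $T_2=0$. By the law of large numbers,
$$
\operatorname{Im}T_1=\frac{\lambda_n}{\sqrt N}\sum_{t=2}^{K+1}\sgn(\zeta_t)\sin|X_{t-1}|=N^{a/2-\kappa_0}\big\{\tfrac13\E\sin|X_1|+o_p(1)\big\}.
$$
The density of $|X_1|$ is strictly decreasing, so $\E\sin|X_1|>0$ and $T_1$ diverges. If $a=1$, every fitted value is $\lambda_n\sgn(Y_t)$, which is the point of $[-\lambda_n,\lambda_n]$ nearest to $Y_t$. So $\widehat m$ minimizes the squared error among the networks of its architecture that are bounded by $\lambda_n$.

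(b) Take $\widehat m=0$, and let $\widehat f(\cdot|y)$ be the density of $\mathcal N(g_n(y),1)$. Then $\iint_{\mathbb R^2}|\widehat f-f|^2\,dx\,dy=O(1/n)$ and $T_1=0$. Since $\gamma_t=e^{-1/2}(e^{ig_n(Y_{t-1})}-1)$ and $|Y_t|\ge1$,
$$
\operatorname{Im}T_2=\frac{e^{-1/2}\sin1}{\sqrt N}\sum_{t=2}^{K+1}|Y_t|\ge e^{-1/2}\sin(1)\,\frac K{\sqrt N},
$$
which tends to infinity because $a>1/2$. \qed

\end{document}
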